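# SHARP GENERALIZATION OF STABLE OPTIMIZERS ON ADVERSARIALLY SELECTED DATA SUBSETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithmic stability explains why a model fitted to a random sample generalizes. However, several training methods fit a model to a subset chosen after inspecting the data, *e.g.*, the ROGET defense fits an attack network to the worst-case subset of the training set. Such a choice need not be stable, and a union bound is vacuous once the subset holds a constant fraction of the data. We determine how much overfitting the choice can cause. Consider any rule that exactly optimizes an empirical average and is uniformly stable at rate $K/s$ on samples of size $s$. We show that its largest generalization gap, over all subsets of $b$ among $n$ instances, has worst-case order
$$K\sqrt{\log(2b)\log(2n/b)/n}\qquad (b\le n/10).$$
The upper bound needs no convexity, smoothness or restriction on the dimension, and both logarithms are necessary. Without optimality, the factor $\log(2b)$ becomes $b$. Under Euclidean strong concavity, it disappears. As a consequence, the zero-sum ROGET objective converges to its test-time counterpart at a rate that depends on the attack network only through its stability.

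## 1 INTRODUCTION

Adversarial training usually perturbs every instance (Madry et al., 2018). The paper *Robust Training through Adversarially Selected Data Subsets*, cited below as [RT], considers an attacker who perturbs only some of them. Its defense, ROGET, searches for the most damaging subset $S$ of the training data and fits an attack network to that subset. The analysis assumes that the network is stable: adding one instance to $S$ moves its parameters by $O(1/|S|)$. This assumption is used to obtain an optimization guarantee on the training set.

Stability is better known as a route to generalization (Bousquet & Elisseeff, 2002). It is therefore natural to ask whether the same assumption says anything about test data. The difficulty is that $S$ depends on the whole training set. Changing one instance can replace all of $S$, and the choice of $S$ can carry $\log\binom nb$ nats about the data. At the budget $b=n/10$ used in [RT], this is a constant amount per instance. This leads to our question.

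> *Can an adversary make a stable optimizer overfit merely by choosing which training instances it sees?*

The general answer available so far is the union bound $O(\sqrt{b\log(en/b)/n})$, which does not tend to zero at that budget. Appendix B discusses earlier work.

### 1.1 OUR CONTRIBUTIONS

Throughout, $\kappa=\log(2n/b)$.

**Characterization of stable optimizers.** We show that a stable optimizer cannot read most of the information in $S$. Refitting it on $m$ random elements of $S$ reproduces its score within $O(K/\sqrt m)$ at all points simultaneously (Theorem 2).

**The sharp cost of subset selection.** Our main result gives matching upper and lower bounds of order $K\sqrt{\kappa\log(2b)/n}$ (Theorem 3). At $b=n/10$, this replaces a constant by $K\sqrt{\log n/n}$. The upper bound rests on a chaining argument in which all scales share one information budget. The lower bound constructs an optimizer that can be steered at $\Theta(\log b)$ scales while its stability constant stays bounded.

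**The role of each hypothesis.** Two companion results (Theorem 4) complete the following table, whose entries are all tight.

| Rule fitted to the selected subset | Worst-case gap |
|---|---|
| Stable | $K\sqrt{b\,\kappa/n}$ |
| Stable and optimizing | $K\sqrt{\log(2b)\,\kappa/n}$ |
| Optimizing a Euclidean strongly concave, Lipschitz score | $K\sqrt{\kappa/n}$ |

Finally, we derive a test-time guarantee for the min-max objective of [RT] in the zero-sum case (Corollary 5).

## 2 PROBLEM FORMULATION

**The training objective of [RT].** Let $D=(z_1,\dots,z_n)$ be i.i.d. instances $z_i=(x_i,y_i)$ from a distribution $P$ on $\mathcal Z$. Given a classifier $h_\theta$ and an attack network $a_\phi$, write $\ell_\theta(\phi,z)=\ell(h_\theta(a_\phi(x)),y)$ for the attacked loss and $\ell^0_\theta(z)=\rho\,\ell(h_\theta(x),y)$ for the weighted clean loss. The learner minimizes $\max_{|S|\le b}F(\theta,S)$, where
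$$F(\theta,S)=\frac1n\Big[\sum_{z\in S}\ell_\theta(\phi^*(\theta,S),z)+\sum_{z\in D\setminus S}\ell^0_\theta(z)\Big],\tag{1}$$
$$\phi^*(\theta,S)\in\operatorname*{argmax}_{\phi\in\Phi}\sum_{z\in S}\big[\ell_\theta(\phi,z)-\mu\,C(a_\phi(x),x)\big].\tag{2}$$
Here $C$ is the cost of perturbation. When $\mu=0$, perturbations are limited only through $\Phi$, and we call the game *zero-sum*.

**Scores and rules.** A *score* is a function $u:\Phi\times\mathcal Z\to\mathbb R$, for example the summand in (2) for a fixed $\theta$. A *sample* is a nonempty finite multiset of instances, and $S+z$ denotes $S$ with a copy of $z$ added. A *rule* assigns a parameter $\phi^*(S)$ to each sample. We write $u_S=u(\phi^*(S),\cdot)$, $P_S$ for the empirical distribution of $S$, and $Qf=\int f\,dQ$. All maps are assumed measurable. The symbols $c,c_1,n_0,b_0$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide such constants.

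**Overfitting through selection.** We study
$$\mathrm{Gap}_b=\max_{S\subseteq D,\ |S|=b}\ |P_Du_S-Pu_S|.\tag{3}$$
The fitted model is evaluated on the whole training set, because a selected subset is not itself representative of $P$. A bound on (3) covers every selection strategy, including one that knows $P$.

## 3 PROPOSED APPROACH

We first show that stability and optimality together let a small subsample stand in for any sample. We then state the resulting generalization guarantees.

### 3.1 CHARACTERIZATION OF STABLE OPTIMIZERS

**Definition 1.** *For $K>0$, a rule is $K$-stable if $\|u_{S+z}-u_S\|_\infty\le K/|S|$ for every sample $S$ and every $z\in\mathcal Z$. It is optimizing if $P_Su_S\ge P_Su(\phi,\cdot)$ for every sample $S$ and every $\phi\in\Phi$.*

**Assumptions 1.** **(1) Stability:** the rule is $K$-stable. **(2) Optimality:** the rule is optimizing. **(3) Boundedness:** $\|u_S\|_\infty\le B$ for all $S$.

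Appendix C relates these conditions to those of [RT].

**Theorem 2.** *Let the rule be $K$-stable and optimizing. Let $S$ be any sample, and let $T$ consist of $m\le|S|$ independent draws from $P_S$. Then*
$$\mathbb E\,\|u_T-u_S\|_\infty^2\le 9K^2/m.$$

The supremum is over all of $\mathcal Z$ and is inside the expectation. The proof is in Appendix D.1.

### 3.2 GENERALIZATION GUARANTEES

**The sharp rate.** We now state our main result (see Appendix D.2 for the proof).

**Theorem 3.** *(1) Under Assumptions 1, for every $P$ and all $1\le b\le n$,*
$$\mathbb E\,\mathrm{Gap}_b\lesssim K\sqrt{\frac{\log(2b)\log(2n/b)}{n}}+\frac{B}{\sqrt n}.$$
*(2) For all $n\ge n_0$, $1\le b\le n/10$ and $K>0$, there are a distribution, a score and a rule satisfying Assumptions 1 with $B=K$ for which*
$$\mathbb E\,\mathrm{Gap}_b\gtrsim K\sqrt{\frac{\log(2b)\log(2n/b)}{n}}.$$

The rate is not monotone in $b$. Selecting one instance and selecting a tenth of the data both cost $K\sqrt{\log n/n}$, whereas selecting $\sqrt n$ instances costs $K\log n/\sqrt n$.

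**Weaker and stronger hypotheses.** The next theorem shows that optimality is essential, and that stability does not give everything that Euclidean strong concavity does (Appendix D.3).

**Theorem 4.** *Let $n\ge n_0$, $1\le b\le n/10$ and $B=K$.*

*(1) Over all $K$-stable rules, not necessarily optimizing, the supremum of $\mathbb E\,\mathrm{Gap}_b$ is $\asymp K\sqrt{b\kappa/n}$.*

*(2) Consider optimizing rules for scores that are $L$-Lipschitz and $\lambda$-strongly concave in the Euclidean norm, on a closed convex set $\Phi$ of any finite dimension, with $K=L^2/\lambda$. The supremum of $\mathbb E\,\mathrm{Gap}_b$ is $\asymp K\sqrt{\kappa/n}$.*

**The min-max objective.** Let $\alpha=b/n$. For a distribution $Q$, the loss against an attacker who may perturb an $\alpha$ fraction of $Q$ with any network in $\Phi$ is
$$\mathcal L_Q(\theta)=\sup_{\phi\in\Phi}\ \sup_{0\le s\le1,\ Qs\le\alpha}Q\big[s\,\ell_\theta(\phi,\cdot)+(1-s)\,\ell^0_\theta\big].$$

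**Corollary 5.** *Let $\mu=0$ and let $\Theta$ be a finite set of classifiers. Suppose that, for each $\theta\in\Theta$, both losses lie in $[0,B]$ and the rule (2) is $K$-stable. Then, with probability at least $1-\delta$,*
$$\max_{\theta\in\Theta}\Big|\max_{|S|\le b}F(\theta,S)-\mathcal L_P(\theta)\Big|\lesssim\frac{(K+B)\log(2n)+B\sqrt{\log(2|\Theta|/\delta)}}{\sqrt n}.$$

A minimizer of the training objective is thus optimal at test time up to an error of the same order. If the losses are Lipschitz in $\theta$, the result extends to a bounded set of classifiers by taking a net. No complexity measure of $\Phi$ appears. The proof is in Appendix D.4.

## 4 CONCLUSION

An adversary who selects a tenth of the training set can make a stable rule overfit by a constant. If the rule also optimizes the score being measured, the overfitting falls to order $\sqrt{\log n/n}$, and this order is attained. The stability assumption of [RT] therefore has a statistical consequence in addition to its algorithmic one.

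## REFERENCES

- [RT] *Robust Training through Adversarially Selected Data Subsets.*
- Asadi, Abbe, Verdú (2018). Chaining mutual information and tightening generalization bounds. arXiv:1806.03803.
- Bousquet, Elisseeff (2002). Stability and generalization. *JMLR*.
- Dewasurendra (2026). The sharp tail of uniform stability. arXiv:2608.24098.
- Drusvyatskiy, Lewis (2013). Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential. *SIAM J. Optim.*
- Feldman (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. arXiv:1608.04414.
- Foster, Greenberg, Kale, Luo, Mohri, Sridharan (2019). Hypothesis set stability and generalization. arXiv:1904.04755.
- Guo, Shamai, Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.
- Hanneke, Moran, Shlimovich, Yehudayoff (2025). Data selection for ERMs. arXiv:2504.14572.
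- Inane, Haghifam, Dziugaite, Mitliagkas (2026). Towards faithful data selection: statistical limits and scalable algorithms. arXiv:2610.30442.
- Littlestone, Warmuth (1986). Relating data compression and learnability.
- Madry, Makelov, Schmidt, Tsipras, Vladu (2018). Towards deep learning models resistant to adversarial attacks. *ICLR*.
- Nguyen-Cung, Nguyen (2026). Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.
- Pisier (1981). Remarques sur un résultat non publié de B. Maurey.
- Reznic, Feder, Zamir (2006). Distortion bounds for broadcasting with bandwidth expansion. *IEEE Trans. Inf. Theory*.
- Rockafellar, Uryasev (2000). Optimization of conditional value-at-risk. *J. Risk*.
- Shalev-Shwartz, Shamir, Srebro, Sridharan (2010). Learnability, stability and uniform convergence. *JMLR*.
- Tian, Diggavi, Shamai (2011). Approximate characterizations for the Gaussian source broadcast distortion region. *IEEE Trans. Inf. Theory*.
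- Tuci, Bastian, Dupuis, Navab, Birdal, Şimşekli (2025). Stability, complexity and data-dependent worst-case generalization bounds. arXiv:2507.06775.

# Appendix

## A FUTURE WORK

Our upper bound assumes exact optimization, and we do not treat approximate solvers. The example in Theorem 3(2) has parameters that are stable in a non-Euclidean norm. For the narrower class of optimizers with Euclidean parameter stability and Euclidean Lipschitz scores, but no concavity, our results place the rate between the last two rows of the table without determining it.

## B RELATED WORK

**Stability.** The sharp tail of a uniformly stable algorithm on one random sample was recently determined (Nguyen-Cung & Nguyen, 2026; Dewasurendra, 2026). A union bound of that tail over all subsets is still vacuous at $b=n/10$. Uniform convergence over $\Phi$ is also unavailable, since it can fail even for strongly convex Lipschitz losses (Shalev-Shwartz et al., 2010; Feldman, 2016).

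The closest framework is hypothesis set stability (Foster et al., 2019; see also Tuci et al., 2025). The family $\{u_S:S\subseteq D,|S|=b\}$ is stable in their sense. Their bounds involve quantities such as its diameter, which can be of order $K$, or its Rademacher complexity, which they leave to be estimated in each application. Our upper bound estimates that complexity for every stable optimizer. Lemma 6 is a symmetrization of the kind they use.

**Data subset selection.** Counting subsets is the sample compression argument of Littlestone & Warmuth (1986), which gives the upper bound in Theorem 4(1). Hanneke et al. (2025) study when a good small subset exists. Inane et al. (2026) study whether one can be identified from validation data.

**Techniques.** Theorem 2 is a nonlinear form of Maurey's sampling lemma (Pisier, 1981). Subsampling the empirical distribution also appears in Shalev-Shwartz et al. (2010). Inequality (5) is a discrete relative of the link between tilt stability and quadratic growth (Drusvyatskiy & Lewis, 2013). Lemma 7 combines information-theoretic chaining (Asadi et al., 2018) with the auxiliary Gaussian observations used in converses for source broadcasting (Reznic et al., 2006; Tian et al., 2011). The random penalties indexed by codewords in our lower bounds follow Feldman (2016).

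## C EXPLANATION OF THE ASSUMPTIONS

**(1) Stability.** [RT] assumes $\|\phi^*(\theta,S+z)-\phi^*(\theta,S)\|\le\beta/|S|$. It also assumes that the loss, classifier and attack have Lipschitz constants $L_h,L_x,L_\phi$, and that $C$ is a metric with $C(x,x')\le q\|x-x'\|$. The score in (2) is then $K$-stable with $K=(L_hL_x+\mu q)L_\phi\beta$. As is usual for uniform stability, we require this for every dataset, including those with repeated instances.

**(2) Optimality.** This holds by (2) for the score $\ell_\theta-\mu C$. When $\mu>0$, it need not hold for $\ell_\theta$ alone, and the restriction in Corollary 5 reflects this.

Indeed, any score with $|u|\le B$ can be realized as an attacked loss. Take $x=(z,0)$ and $a_\phi(x)=(z,u(\phi,z)+B)$, and let the classifier give the true label probability $e^{-t}$ at $(z,t)$. The cross-entropy is then $u+B$. With $\mu=1$ and $C$ the Euclidean distance, the objective in (2) vanishes identically, so every rule solves (2). By Theorem 4(1), the attacked loss can then have a constant gap.

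Euclidean strong concavity of the penalized score excludes this behavior, because the proof of Theorem 4(2) bounds the gap of every bounded Lipschitz loss evaluated at $\phi^*(S)$.

## D PROOFS OF THE TECHNICAL RESULTS IN SECTION 3

Suppose two samples of size $m$ differ in one element. Adding one element to each makes them equal, so stability gives
$$\|u_S-u_{S'}\|_\infty\le 2K/m.\tag{4}$$
Consequently, $\|u_S-u_{S'}\|_\infty\le2K$ for any two samples of equal size.

### D.1 APPROXIMATION BY A SUBSAMPLE: THEOREM 2

*Proof.* **A near-optimal parameter cannot score much higher anywhere.** Let $|S|=s$, let $\phi\in\Phi$, and put $\varepsilon=P_S(u_S-u(\phi,\cdot))\ge0$. We claim that
$$u(\phi,z)\le u_S(z)+\sqrt{2K\varepsilon}+K/s\qquad\text{for all }z.\tag{5}$$
Let $V(S)=\sum_{z'\in S}u_S(z')$, and let $S_i$ be $S$ with $i$ copies of $z$ added. Optimality on $S_{i-1}$ and stability give
$$V(S_i)\le V(S_{i-1})+u_{S_i}(z)\le V(S_{i-1})+u_S(z)+iK/s.$$
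Optimality on $S_j$ gives $V(S_j)\ge V(S)-s\varepsilon+j\,u(\phi,z)$. Summing the first inequality over $i\le j$ and comparing, we obtain
$$u(\phi,z)-u_S(z)\le\frac{s\varepsilon}{j}+\frac{K(j+1)}{2s}.$$
The choice $j=1+\lfloor s\sqrt{2\varepsilon/K}\rfloor$ proves (5).

**Each solution is near-optimal for the other sample.** Let
$$\Delta=P_S(u_S-u_T)+P_T(u_T-u_S).$$
Both summands are nonnegative. Applying (5) to $S$ with $\phi^*(T)$, and to $T$ with $\phi^*(S)$, gives
$$\|u_T-u_S\|_\infty\le\sqrt{2K\Delta}+K/m.$$
Let $T'$ be $T$ with its first draw $t_1$ replaced by a fresh draw. Since $\mathbb E P_Tu_S=P_Su_S$, exchangeability and (4) give
$$\mathbb E\Delta=\mathbb E(P_T-P_S)u_T=\mathbb E[u_T(t_1)-u_{T'}(t_1)]\le2K/m.$$
The root mean square of $\|u_T-u_S\|_\infty$ is therefore at most $2K/\sqrt m+K/m\le3K/\sqrt m$. $\square$

### D.2 THE SHARP RATE: THEOREM 3

**Proof sketch.** One random element of $S$ carries at most $\kappa$ nats, and $m$ elements locate $u_S$ within $O(K/\sqrt m)$. Ordinary chaining would charge $K\sqrt{\kappa/n}$ to each of $J\asymp\log(2b)$ dyadic scales. Lemma 7 shows that the scales must share $\kappa$, which reduces the total from $J\sqrt\kappa$ to $\sqrt{J\kappa}$. The lower bound spends $\kappa/J$ at each scale.

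*Proof of (1).* Fix a pool $U$ of $2n$ instances and points $z_1,\dots,z_n$, as in Lemma 6. Put $g_S=(u_S(z_i))_{i\le n}$ and $\hat g_m(T)=(u_T(z_i))_{i\le n}$. By Theorem 2 and (4), Lemma 7 applies with $d=3K\sqrt n$. Hence $\mathcal R_b\lesssim K\sqrt{n\kappa\log(2b)}$, and Lemma 6 gives the claim. $\square$

*Proof of (2).* By rescaling the score, it suffices to find an example in which $K$ and $B$ are absolute constants. For $b<b_0$, the example of Theorem 4(2) suffices. Assume $b\ge b_0$, with $b_0$ large.

**Scales.** Define $\tau$ by $\Pr(N(0,1)\ge\tau)=4b/n$. Since $4b/n\le2/5$, Gaussian tail bounds give $\kappa\lesssim\tau^2\le2\kappa$. Set
$$J=\lfloor\tfrac18\log_4b\rfloor,\qquad r_j=4^{-J-j},\qquad d_j=\Big\lfloor\frac{\tau^2}{Jr_j^2}\Big\rfloor\qquad(1\le j\le J).$$
Then $b^{-1/4}\le r_j\le b^{-1/8}$, so $\kappa b^{1/4}/J\lesssim d_j\le2\kappa\sqrt b$. Since $\log n\le\kappa+\log b$, it follows that $4\log n\le d_j\le n$.

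Let $\mathcal C_j$ be a maximal $1$-separated set of unit vectors in $\mathbb R^{d_j}$. Distinct elements have inner product at most $1/2$. The spherical cap and volume bounds give $e^{d_j/8}\le|\mathcal C_j|\le3^{d_j}$. Put
$$\Phi=\prod_j\operatorname{conv}\mathcal C_j,\qquad\|w\|_r=\sum_jr_j\|w_j\|_2.$$

**Instances.** The score is $u(w,z)=\Psi(w)+f_z(w)$, where $\Psi$ is given by Lemma 9. An instance has one of two types, each with probability $1/2$.

- A *steering instance* draws a standard Gaussian vector $g=(g_1,\dots,g_J)$. Let $a_j$ be the projection of $g_j/(2\sqrt{d_j})$ onto the unit ball, and set $f_z(w)=\sum_jr_j\langle a_j,w_j\rangle$.
- A *probe* draws independent fair bits $\epsilon_{j,v}$ for $v\in\mathcal C_j$. Set
$$f_z(w)=\sum_jr_j\Big[\tfrac12-\max_{v\in\mathcal C_j}\epsilon_{j,v}\,(2\langle v,w_j\rangle-1)_+\Big].$$

Every $f_z$ is concave and $2$-Lipschitz in $\|\cdot\|_r$, and $|u|\le1$.

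**Stability.** Let $f_S$ be the average of $f_z$ over $S$. The function $\Psi+f_S$ is continuous and $c$-strongly concave, so it has a unique maximizer $\phi^*(S)$. Write $w=\phi^*(S)$ and $w'=\phi^*(S+z)$. The difference $f_{S+z}-f_S$ is $(4/|S|)$-Lipschitz. Adding the quadratic growth inequalities at the two maximizers gives
$$c\|w-w'\|_r^2\le(4/|S|)\|w-w'\|_r.$$
Optimality of $w$ gives $\Psi(w')-\Psi(w)\le f_S(w)-f_S(w')\le2\|w-w'\|_r$. Optimality of $w'$ bounds the reverse difference in the same way. Thus the rule is $(16/c)$-stable.

**Reaching a prescribed vertex.** Fix $v\in\prod_j\mathcal C_j$ and let $e=v/\sqrt J$, a Euclidean unit vector. Given between $n/2$ and $n$ steering instances, let $S$ consist of the $b$ with the largest $\langle g,e\rangle$. The average of $g$ over $S$ is $te+\zeta$ with $\zeta\perp e$. The components orthogonal to $e$ are independent of the selection, so $\zeta\sim N(0,(I-ee^\top)/b)$. We bound three failure probabilities.

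- By (F5), $t<\tau$ has probability at most $2/b$.
- Some projection is active with probability at most $n\sum_je^{-d_j/2}\le J/n$.
- Since $\mathbb E\|\zeta_j\|_2^2\le d_j/b$, some $j$ has $\|\zeta_j\|_2/(2\sqrt{d_j})>r_j/8$ with probability at most $16J/\sqrt b$.

With probability at least $1/3$, none of these events occurs. The average of $a_j$ over $S$ is then $\bar a_j=\alpha_jv_j+\nu_j$, where
$$\alpha_j=\frac{t}{2\sqrt{Jd_j}}\ge\frac{r_j}2,\qquad\|\nu_j\|_2\le\frac{r_j}8.$$
For $v'\in\mathcal C_j$, separation gives $\|v_j-v'\|_2\le\|v_j-v'\|_2^2=2(1-\langle v_j,v'\rangle)$. Therefore
$$\langle\bar a_j,v_j-v'\rangle\ge\tfrac14r_j(1-\langle v_j,v'\rangle).$$
Both sides are affine in $v'$, so the inequality extends to the convex hull. By Lemma 9, every $w\in\Phi$ satisfies
$$f_S(v)-f_S(w)\ge\tfrac14\sum_jr_j^2(1-\langle v_j,w_j\rangle)\ge\Psi(w).$$
Since $\Psi(v)=0$, we conclude that $\phi^*(S)=v$.

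**The gap.** The score $u(v,\cdot)$ has mean zero on steering instances and equals $\sum_jr_j(\frac12-\epsilon_{j,v_j})$ on probes. Lemma 8 therefore applies. Moreover,
$$\sum_jr_j\sqrt{\log|\mathcal C_j|}\gtrsim\sum_j\frac{\tau}{\sqrt J}\gtrsim\sqrt{\kappa\log b}.$$
For large $b_0$, this absorbs the subtracted term in Lemma 8. $\square$

### D.3 WEAKER AND STRONGER HYPOTHESES: THEOREM 4

*Proof of (1).* **Upper bound.** The vectors $(u_S(z_i))_{i\le n}$ form a set of diameter at most $2K\sqrt n$ and size at most $\binom{2n}b\le e^{3b\kappa}$. Apply (F4) and Lemma 6.

**Lower bound.** Let $q=4b/n\le2/5$. By the Chernoff bound, $\Pr(\mathrm{Bin}(b,q)>4b/5)\le e^{-c_1b\kappa}$ for some $c_1\le1$. Put $M=\lfloor e^{c_1b\kappa}/10\rfloor$. Since $b\kappa\ge\log(2n)$, we have $\log M\asymp b\kappa$ for large $n$.

A steering instance is a subset of $[M]$ that contains each $v$ independently with probability $q$. Its score is $0$. A probe consists of fair bits $(\epsilon_v)_{v\le M}$ and has score $\frac12-\max_v\epsilon_vw_v$ at $w\in[0,1]^M$. Let $\pi_v(S)$ be the fraction of $S$ made up of steering instances that contain $v$. Define
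$$\phi^*(S)_v=\min\Big\{1,\ 5\big(\pi_v(S)-\max_{v'\ne v}\pi_{v'}(S)\big)_+\Big\}.$$
Adding an instance changes each coordinate by at most $10/|S|$, so the rule is $10$-stable.

Fix $v$ and take at least $n/2$ steering instances. By (F5), at least $b$ of them contain $v$ with probability at least $1/2$. Let $S$ be the first $b$ such instances. With conditional probability at least $9/10$, every other $\pi_{v'}(S)$ is at most $4/5$, and then $\phi^*(S)$ is the basis vector $e_v$. Lemma 8 with $J=r_1=1$, followed by rescaling, proves the claim. $\square$

*Proof of (2).* **Upper bound.** Fix a pool of $2n$ instances, indexed by $[2n]$, and write $w_S=\phi^*(S)$. Strong concavity and the Lipschitz bound imply $\operatorname{diam}\Phi\le2L/\lambda$. Translate so that $0\in\Phi$.

Extend each score to a concave $L$-Lipschitz function on the whole space. By optimality, there are supergradients $\gamma_i(S)$ at $w_S$, for $i\in S$, whose average $\bar\gamma(S)$ lies in the normal cone of $\Phi$ at $w_S$. Each $\gamma_i(S)-\bar\gamma(S)$ is then a supergradient of the $i$th score restricted to $\Phi$. Put
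$$X_i(S)=w_S+(\gamma_i(S)-\bar\gamma(S))/\lambda.$$
These vectors average to $w_S$ and have norm at most $R=4L/\lambda$. Strong concavity gives
$$\langle X_i(S)-X_i(S'),\,w_S-w_{S'}\rangle\le0\qquad(i\in S\cap S').\tag{6}$$

Keep one subset for each distinct value of $w_S$. Let $A_S$ be the set of $\xi$ for which $S$ uniquely maximizes $\langle\xi,w_S\rangle$. These cells partition the space up to a null set.

For fixed $i$ and $\eta>0$, the translates $A_S-\eta X_i(S)$ with $S\ni i$ are disjoint. Otherwise, $\xi-\xi'=\eta(X_i(S)-X_i(S'))$ for some $\xi\in A_S$ and $\xi'\in A_{S'}$. Since $\langle\xi-\xi',w_S-w_{S'}\rangle>0$, this contradicts (6). Summing the Gaussian measures of the translates gives, for a standard Gaussian $\xi$,
$$\sum_{S\ni i}\mathbb E\Big[\mathbf 1_{A_S}(\xi)\,e^{\eta\langle\xi,X_i(S)\rangle-\eta^2R^2/2}\Big]\le1.$$
Sum over $i$, divide by $b$, and apply Jensen's inequality to the average over $i\in S$. This yields
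$$\mathbb E\,e^{\eta\max_S\langle\xi,w_S\rangle}\le e^{\kappa+\eta^2R^2/2}.$$
Hence $\mathbb E\max_S\langle\xi,w_S\rangle\le R\sqrt{2\kappa}$. The Lipschitz bound and (F2) give $\mathcal R_b\lesssim LR\sqrt{n\kappa}$, and Lemma 6 finishes the argument.

**Lower bound.** Let $\Phi$ be the unit ball and $u(w,z)=f_z(w)-\|w\|_2^2/2$. If $n/b$ is below a large constant, take $f_z$ to be a random sign that does not depend on $w$. The gap is then of order $n^{-1/2}$.

Otherwise, work in dimension $M=\lfloor n/(8b)\rfloor$. A steering instance $z$ is uniform on $\{\pm e_1,\dots,\pm e_M\}$, with $f_z(w)=\langle z,w\rangle$. A probe has $f_z(w)=\frac12-\max_v\epsilon_vw_v$. By (F5), any $n/2$ or more steering instances include $b$ copies of a given $e_v$ with probability at least $1/2$. The maximizer on those copies is $e_v$, so Lemma 8 gives a gap $\gtrsim\sqrt{\kappa/n}$.

Both examples have $L\le2$ and $\lambda=1$. They are $O(1)$-stable by the argument in D.2. Rescaling gives general $L$ and $\lambda$. $\square$

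### D.4 THE MIN-MAX OBJECTIVE: COROLLARY 5

*Proof.* Fix $\theta$, and write $u=\ell_\theta$ and $\ell^0=\ell^0_\theta$. By the dual formula for conditional value-at-risk (Rockafellar & Uryasev, 2000), $\mathcal L_Q=\sup_\phi\Lambda_Q(\phi)$, where
$$\Lambda_Q(\phi)=Q\ell^0+\min_{0\le t\le B}\big\{\alpha t+Q(u(\phi,\cdot)-\ell^0-t)_+\big\}.$$
For $Q=P_D$, the supremum over $s$ amounts to selecting at most $b$ instances. Since $\mu=0$, the parameter $\phi^*(S)$ is the best attack on any given $S$. Hence
$$\max_{|S|\le b}F(\theta,S)=\mathcal L_{P_D}=\max_{1\le|S|\le b}\Lambda_{P_D}(\phi^*(S)).$$
It follows that
$$\mathbb E\mathcal L_{P_D}-\mathcal L_P\le\mathbb E\sup_{S,t}(P_D-P)(u_S-\ell^0-t)_+\le\frac2n\Big[\max_{k\le b}\mathcal R_k+B\sqrt{2n\log b}+B\sqrt n\Big].$$
For the last step, symmetrize as in Lemma 6 and remove the positive part by (F3). The supremum over $t$ then costs $B\sqrt n$. By (F4), the maximum over the $b$ subset sizes costs $B\sqrt{2n\log b}$. By D.2, the right side is $\lesssim(K+B)\log(2n)/\sqrt n$.

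The same argument for one fixed $\phi$, with $P$ and $P_D$ interchanged, gives $\Lambda_P(\phi)\le\mathbb E\Lambda_{P_D}(\phi)+2B/\sqrt n$. Thus $\mathcal L_P\le\mathbb E\mathcal L_{P_D}+2B/\sqrt n$.

Finally, replacing one instance changes $\mathcal L_{P_D}$ by at most $B/n$. Apply (F4) and a union bound over $\Theta$. $\square$

## E AUXILIARY LEMMAS

We use the following standard facts. Here $\sigma$ is a vector of independent fair signs and $\xi$ is a standard Gaussian vector.

- **(F1)** (Guo et al., 2005) For a square-integrable $G$ independent of $\xi$, we have $I(G;\sqrt tG+\xi)=\frac12\int_0^t\mathrm{mmse}(s)\,ds$. The function $\mathrm{mmse}(s)=\mathbb E\|G-\mathbb E[G\mid\sqrt sG+\xi]\|_2^2$ is nonincreasing.
- **(F2)** (Sudakov–Fernique and Gaussian comparison) If $\|g_S-g_{S'}\|_2\le\|w_S-w_{S'}\|_2$ for all $S,S'$, then $\mathbb E\max_S\langle\sigma,g_S\rangle\le\sqrt{\pi/2}\,\mathbb E\max_S\langle\xi,w_S\rangle$.
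- **(F3)** (Contraction) Applying $1$-Lipschitz maps coordinatewise does not increase $\mathbb E\sup_g\langle\sigma,g\rangle$.
- **(F4)** (Bounded differences) A function of independent variables with differences at most $a_i$ is sub-Gaussian about its mean with variance proxy $\sum_ia_i^2/4$. The expected maximum of $M$ centered variables with proxy $v$ is at most $\sqrt{2v\log M}$.
- **(F5)** (Chebyshev) A binomial variable with mean at least $2b$ is smaller than $b$ with probability at most $2b/(b+1)^2$.
- **(F6)** The expected maximum of $M\ge2$ independent sums of $m$ fair signs is $\gtrsim\min\{m,\sqrt{m\log M}\}$.

**Lemma 6** (Symmetrization). *Let $\mathcal R_b$ be the supremum, over pools $U$ of $2n$ instances and points $z_1,\dots,z_n$, of $\mathbb E_\sigma\max_{S\subseteq U,|S|=b}\sum_i\sigma_iu_S(z_i)$. If $\|u_S\|_\infty\le B$ for all $S$, then*
$$\mathbb E\,\mathrm{Gap}_b\le4\mathcal R_b/n+2B/\sqrt n.$$

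*Proof.* Let $D'$ be an independent copy of $D$, and let $U$ be the pool of both. By Jensen's inequality, $\mathbb E\,\mathrm{Gap}_b\le\mathbb E\max_{S\subseteq U,|S|=b}|(P_D-P_{D'})u_S|$. Swapping $z_i$ with $z_i'$ leaves this family of functions unchanged. The right side is therefore at most $\frac2n\mathbb E\max_S|\sum_i\sigma_iu_S(z_i)|$.

Subtract one fixed member of the family, at a cost of $B\sqrt n$ in the expected maximum. The new family contains zero, so removing the absolute value costs at most a factor of two. $\square$

**Lemma 7** (Chaining with a shared budget). *Let $b\le n$. Let vectors $g_S\in\mathbb R^n$, indexed by the $b$-subsets of $[2n]$, form a set of diameter at most $d$. Suppose that for each $m\le b$ there is a map $\hat g_m:[2n]^m\to\mathbb R^n$ with*
$$\mathbb E\|g_S-\hat g_m(T_m)\|_2^2\le d^2/m\quad\text{for every }S,$$
*where $T_m$ consists of $m$ independent uniform draws from $S$. Then, with $J=1+\lfloor\log_2b\rfloor$,*
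$$\mathbb E\max_S\langle\sigma,g_S\rangle\le24\,d\sqrt{\kappa J}.$$

*Proof.* Let $S=S(\sigma)$ attain the maximum, and put $G=g_S$. For $1\le j\le J$, define
$$m_j=2^{j-1},\qquad\eta=\kappa/J,\qquad t_j=\eta m_j^2/d^2,\qquad Y_j=\sqrt{t_j}\,G+\xi_j.$$
The Gaussian noises $\xi_j$ and the draws $T_m$ use fresh, independent randomness. Let $\mathcal F_j=(Y_1,\dots,Y_j)$, with $\mathcal F_0$ trivial. Put
$$A_j=I(S;\mathcal F_j),\qquad H_j(m)=I(S;T_m\mid\mathcal F_j).$$

**The scales share one budget.** Expanding $I(S;Y_j,T_m\mid\mathcal F_{j-1})$ in both orders gives
$$A_j-A_{j-1}=H_{j-1}(m)-H_j(m)+I(S;Y_j\mid T_m,\mathcal F_{j-1}).$$
The last term is at most the expected divergence between $N(\sqrt{t_j}G,I)$ and $N(\sqrt{t_j}\hat g_m(T_m),I)$, which is at most $t_jd^2/(2m)$. Taking $m=m_j$, we obtain
$$\frac{A_j-A_{j-1}}{m_j}\le\frac{H_{j-1}(m_j)}{m_j}-\frac{H_j(m_j)}{m_j}+\frac\eta2.\tag{7}$$
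Now $H_j(m)$ is the conditional entropy of $T_m$ given $\mathcal F_j$, minus $m\log b$. Subadditivity of entropy gives $H_j(2m)\le2H_j(m)$, that is,
$$H_j(m_{j+1})/m_{j+1}\le H_j(m_j)/m_j.$$
Thus (7) telescopes. Since $H_0(1)\le\kappa$, we get $\sum_j(A_j-A_{j-1})/m_j\le3\kappa/2$. The increments of $A_j$ are nonnegative and $\sum_{j\ge i}1/m_j\le2/m_i$, so
$$\sum_{j=1}^JA_j/m_j\le3\kappa.\tag{8}$$

**Chaining.** Let $M_j=\mathbb E[G\mid\mathcal F_j]$ and $e_j=\mathbb E\|G-M_j\|_2^2$. Then $e_0\le d^2$. For $j\ge1$, (F1) gives $e_j\le2I(G;Y_j)/t_j\le2A_j/t_j$.

Every distribution $Q$ on the cube satisfies $\|\mathbb E_Q\sigma\|_2^2\le2\,\mathrm{KL}(Q\|\mathrm{unif})$, by the variational formula for divergence and $\cosh x\le e^{x^2/2}$. Hence, whenever $Z$ is a function of $X$,
$$\mathbb E\langle\sigma,Z\rangle\le\sqrt{2I(\sigma;X)\,\mathbb E\|Z\|_2^2}.\tag{9}$$
We apply (9) to the increments of $M_0,M_1,\dots,M_J,G$. Note that $\mathbb E\langle\sigma,M_0\rangle=0$ and $I(\sigma;\mathcal F_j)=A_j$.

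- The first increment contributes at most $d\sqrt{2A_1}\le d\sqrt{6\kappa}$.
- For $2\le j\le J$, the increment $M_j-M_{j-1}$ contributes at most
$$\sqrt{2A_je_{j-1}}\le\frac{2A_j}{\sqrt{t_{j-1}}}=\frac{4d}{\sqrt\eta}\cdot\frac{A_j}{m_j}.$$
By (8), these terms sum to at most $12d\sqrt{\kappa J}$.
- The last increment is a function of $(S,\mathcal F_J)$, and $I(\sigma;S,\mathcal F_J)\le\log\binom{2n}b\le3b\kappa\le6m_J\kappa$. By (8), $e_J\le6Jd^2/m_J$. This increment contributes at most $9d\sqrt{\kappa J}$.

Adding the three bounds proves the lemma. $\square$

**Lemma 8** (Probes). *Let $n\ge n_0$, and let $P$ be an equal mixture of steering instances and probes. A probe consists of independent fair bits $\epsilon_{j,v}$, for $j\le J$ and $v\in\mathcal C_j$, where $2\le|\mathcal C_j|\le3^n$. Let $r_j>0$. Suppose that each $v\in\prod_j\mathcal C_j$ has a parameter $\phi_v$ and a constant $k_v$ with the following properties.*

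*(a) The function $u(\phi_v,\cdot)-k_v$ equals $\sum_jr_j(\frac12-\epsilon_{j,v_j})$ on probes. On steering instances, it has mean zero and absolute value at most $1$.*

*(b) For any $n'\in[n/2,n]$, with probability at least $1/3$, a sample of $n'$ independent steering instances contains a $b$-subset with $\phi^*(S)=\phi_v$.*

*Then*
$$\mathbb E\,\mathrm{Gap}_b\ge\frac1{\sqrt n}\Big(c\sum_jr_j\sqrt{\log|\mathcal C_j|}-1\Big).$$

*Proof.* With probability at least $1/3$, the number of probes lies in $[n/4,n/2]$. Condition on such an assignment of types. Choose each $v_j$ to maximize the sum of $\frac12-\epsilon_{j,v_j}$ over the probes.

Let $W$ and $W'$ be the sums of $u(\phi_v,\cdot)-k_v$ over the probes and the steering instances, respectively. Then $n(P_D-P)u(\phi_v,\cdot)=W+W'$. By (F6), $\mathbb EW\gtrsim\sum_jr_j\sqrt{n\log|\mathcal C_j|}$.

Given the probes, $v$ is fixed. Thus $\mathbb E|W'|\le\sqrt n$, and the event in (b) has probability at least $1/3$. On that event, $n\,\mathrm{Gap}_b\ge|W|-|W'|$. Taking expectations proves the claim. $\square$

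**Lemma 9** (One regularizer for all scales). *Let each $\mathcal C_j$ be a finite $1$-separated set of at least two unit vectors, and let $r_{j+1}=r_j/4>0$. There is a continuous function $\Psi$ on $\Phi=\prod_{j\le J}\operatorname{conv}\mathcal C_j$ that is $c$-strongly concave in the norm $\|w\|_r=\sum_jr_j\|w_j\|_2$ and satisfies*
$$0\le\Psi(w)\le\tfrac14\sum_jr_j^2(1-\langle v_j,w_j\rangle)\qquad\text{for all }w\in\Phi,\ v\in\textstyle\prod_j\mathcal C_j.$$
*The constant $c$ does not depend on $J$ or on the dimensions.*

*Proof.* **One scale.** Fix $j$. For $x\in\operatorname{conv}\mathcal C_j$, let $\delta(x)$ be its distance to $\mathcal C_j$. Write $x=\mathbb EV$ with $V\in\mathcal C_j$, and let $V'$ be an independent copy of $V$. Separation and Jensen's inequality give
$$1-\|x\|_2^2=\tfrac12\mathbb E\|V-V'\|_2^2\ge\tfrac12\mathbb E\|V-V'\|_2\ge\tfrac12\delta(x).$$
Also, $1-\|x\|_2^2\le2(1-\langle v,x\rangle)$ for every unit vector $v$.

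Fix a smooth function $\omega:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/3,\infty)$. Let $\chi(t)=t^{3/2}\omega(t)$. Choose an absolute constant $A\ge4$ that bounds $|\chi''(t)|$ and $|\chi'(t)/t|$ for $t\ge1/4$. Define
$$p_j(x)=1-\|x\|_2^2-\chi(\delta(x))/A.$$
Since $0\le\chi(t)\le t$, we have
$$\delta(x)/4\le p_j(x)\le\min\{1,\ 2(1-\langle v,x\rangle)\}\qquad(v\in\mathcal C_j).\tag{10}$$

The balls of radius $1/3$ around the points of $\mathcal C_j$ are disjoint. Hence $\chi\circ\delta$ is smooth off $\mathcal C_j$, with Hessian eigenvalues $\chi''(\delta)$ and $\chi'(\delta)/\delta$. For $0<\delta\le1/4$, both are at least $\frac34\delta^{-1/2}$. For $\delta\ge1/4$, our choice of $A$ gives $-\nabla^2p_j\succeq I$. In both cases, (10) implies
$$-\nabla^2p_j\succeq c_1\,p_j^{-1/2}I.\tag{11}$$

**Coupling the scales.** For $p\in[0,\infty)^J$, let
$$\Gamma(p)=\sum_{j\le k}2^{j-k}r_jr_k\sqrt{p_jp_k},\qquad\Psi(w)=\tfrac1{16}\Gamma\big(p_1(w_1),\dots,p_J(w_J)\big).$$
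The function $\Gamma$ is concave and nondecreasing. The inequality $2ab\le a^2+b^2$ gives $\Gamma(p)\le2\sum_jr_j^2p_j$. Together with (10), this proves the bounds on $\Psi$.

Now work in the relative interior of $\Phi$, where every $p_j$ is positive. Put $Q_k=\sum_{j\le k}2^{k-j}\sqrt{p_j}$. Since $r_j=4^{k-j}r_k$, we have
$$\partial_k\Gamma\ge\frac{r_k^2Q_k}{2\sqrt{p_k}}.$$
The chain rule, concavity of $\Gamma$ and (11) give
$$-\nabla^2\Psi[h,h]\ge\frac{c_1}{32}\sum_k\frac{Q_k}{p_k}\,r_k^2\|h_k\|_2^2.$$
Because $p_k\le\min\{1,Q_k^2\}$ and $Q_{k+1}\ge2Q_k$,
$$\sum_k\frac{p_k}{Q_k}\le\sum_k\min\{Q_k,1/Q_k\}\le4.$$
The Cauchy–Schwarz inequality now gives $-\nabla^2\Psi[h,h]\ge(c_1/128)\|h\|_r^2$. Strong concavity extends to all of $\Phi$ by continuity. $\square$
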